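Claude

*Autonomous unpublished manuscript*

Statistics/Probability Theory

# A short proof of the asymptotic properties of the kernel conditional mode estimator under left truncation

**Abstract**

In this Note we give an elementary proof of the strong uniform consistency rate stated by Ould-Saïd and Tatachak for a kernel conditional density estimator under random left truncation. The setting is theirs: iid data, a real covariate, smooth densities, kernels of bounded variation with a third moment, a slowly decreasing bandwidth, and Woodroofe's condition $\int dF/G<\infty$. The proof rests on one identity. If each risk set size in the Lynden-Bell product is replaced by its conditional mean given the responses, the product becomes exactly the normalized weight $1/G(Y_i)$. No limit theorem for product-limit estimators is used. Keeping these assumptions and adding their conditions on curvature, kernel order and bandwidth, we also obtain the uniform consistency and asymptotic normality of the conditional mode estimator.

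**Résumé**

**Une preuve courte des propriétés asymptotiques de l'estimateur à noyau du mode conditionnel sous troncature à gauche.** Nous démontrons de façon élémentaire, sous leurs hypothèses, la vitesse de convergence uniforme énoncée par Ould-Saïd et Tatachak pour la densité conditionnelle. En conservant ces hypothèses et en ajoutant leurs conditions sur la courbure, les noyaux et la fenêtre, nous obtenons aussi la convergence et la normalité asymptotique de l'estimateur du mode.

## Version française abrégée

On observe des triplets iid $(X_i,Y_i,T_i)$ soumis à la contrainte $T_i\le Y_i$. Les fonctions de répartition $F$ de $Y$ et $G$ de $T$ sont continues, avec $\int dF/G<\infty$. Les sauts de l'estimateur de Lynden-Bell s'écrivent comme des produits où interviennent les effectifs à risque. En remplaçant ces effectifs par leurs espérances sachant les $Y_j$, on retrouve exactement les poids $1/G(Y_i)$ normalisés. Un couplage montre alors que la distance $\ell^1$ entre les deux systèmes de poids est presque sûrement $O(\sqrt{\log n/n})$. Sous les hypothèses de la Section 2, les résultats sur la densité et le mode s'en déduisent par intégration par parties et par la formule de Taylor.

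## 1. Introduction

Let $(X,Y)$ be a pair of real random variables with distribution function (df) $\mathbf F$ and density $f$. Write $\ell$ for the density of $X$ and $F$ for the df of $Y$. Where $\ell(x)>0$, the conditional density $g(\cdot|x)=f(x,\cdot)/\ell(x)$ is assumed to have a unique mode $\Theta(x)$. Let $T$ be independent of $(X,Y)$, with continuous df $G$. A triplet is recorded only if $T\le Y$, an event of probability $\alpha>0$. The observations $(X_i,Y_i,T_i)$ are therefore iid with law

$$\alpha^{-1}\mathbf 1_{(t\le y)}\,\mathbf F(dx,dy)\,dG(t).\tag{1}$$

The symbols $\mathbf P$, $\mathbf E$ and "a.s." refer to this sequence. With $a_F,a_G$ the left endpoints of the supports, we assume throughout the condition of Woodroofe [14], which is part of the model in [8]:

$$a_G\le a_F,\qquad \int\frac{dF}{G}<\infty.\tag{2}$$

Put $R_n(y)=n^{-1}\sum_{i\le n}\mathbf 1_{(T_i\le y\le Y_i)}$. The estimators of Lynden-Bell [5] and of He and Yang [3] are

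$$1-F_n(y)=\prod_{Y_i\le y}\Big(1-\frac1{nR_n(Y_i)}\Big),\qquad G_n(y)=\prod_{T_i>y}\Big(1-\frac1{nR_n(T_i)}\Big),$$

$$\alpha_n=\frac{G_n(y)\,(1-F_n(y^-))}{R_n(y)}.\tag{3}$$

The last ratio takes the same value at every $y$ with $R_n(y)>0$ [3]. Given kernels $K,\Lambda$ (integrable functions with integral one) and a bandwidth $h=h_n$, set

$$\hat f_n(x,y)=\frac1{h^2}\sum_{i}\frac{\alpha_n}{nG_n(Y_i)}K\Big(\frac{x-X_i}h\Big)\Lambda\Big(\frac{y-Y_i}h\Big),\qquad \hat\ell_n(x)=\frac1h\sum_i\frac{\alpha_n}{nG_n(Y_i)}K\Big(\frac{x-X_i}h\Big),\tag{4}$$

where the sums run over the $i\le n$ with $G_n(Y_i)\ne0$. Let $\hat g_n(y|x)=\hat f_n(x,y)/\hat\ell_n(x)$, and let $\hat\Theta_n(x)$ be any measurable maximizer of $\hat g_n(\cdot|x)$.

These estimators are due to Ould-Saïd and Tatachak [8], who built on Ould-Saïd and Lemdani [7] and on the complete data case of Samanta and Thavaneswaran [11]. Their Note states the asymptotic results and only outlines the proof. Detailed proofs for closely related estimators, which also allow dependent data, appear in [9, Lemma 5.3] and [1, Lemma 3]. They compare $\alpha_n/G_n$ with $\alpha/G$ by importing convergence rates for $\alpha_n$ and $G_n$ and dividing by $G(a_F)$. This requires the asymptotic theory of product-limit estimators, and it excludes the case $a_G=a_F$ permitted by (2). Under (2) alone, Stute and Wang [13] obtain an iid representation of Lynden-Bell integrals, in probability, through a long expansion.

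We compare the two systems of weights directly, by the identity (8) below and a coupling. We have not seen this comparison elsewhere. It needs only Bernstein's inequality, the strong law and the Borel–Cantelli lemma, and it covers $a_G=a_F$. The other ingredients are classical. The coupling inequality is a discrete relative of Duhamel's formula for product integrals [2]. The integration by parts is that of Nadaraya [6] and Schuster [12], and the expansion at the mode is that of Parzen [10].

## 2. Main results

Let $\Xi_0=\{x:\ell(x)>0\}$ and let $\Xi\subset\Xi_0$ be compact. We keep the labels of [8]. In (B), $\mathcal K$ stands for either kernel.

**(A)**
- **(a)** $f$ is four times differentiable, and $f^{(i,j)}$ is bounded for $i+j\le4$.
- **(b)** $f^{(0,2)}(x,\Theta(x))\ne0$ at the points $x$ considered.
- **(c)** $\ell$ is Lipschitz, so that $\gamma_0:=\inf_\Xi\ell>0$.

**(B)**
- **(a)** $\mathcal K$ is continuous and vanishes at infinity.
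- **(b)** $\int u\,\mathcal K(u)\,du=\int u^2\mathcal K(u)\,du=0$.
- **(c)** $\int|u|^3|\mathcal K(u)|\,du<\infty$.
- **(d)** $K$ is differentiable and has bounded variation.
- **(e)** $\Lambda$ is three times differentiable, and $\Lambda,\Lambda',\Lambda''$ have bounded variation.

**(H)**
- **(a)** $h_n\to0$ and $nh_n^8/\log n\to\infty$.
- **(b)** $nh_n^9\to0$.

**Remark 1.** Assumption (B: a) follows from (B: d,e). We do not need the conditions (A: d,e) of [8], nor its condition on the right endpoints of $F$ and $G$.

The first result is the main theorem of [8], with the same hypotheses and the same rate.

**Theorem 2.1.** *Assume* (A: a,c), (B: c,d,e) *and* (H: a). *Then*

$$\sup_{x\in\Xi}\sup_{y\in\mathbb R}|\hat g_n(y|x)-g(y|x)|=O\Big(\max\Big\{\Big(\frac{\log n}{nh_n^4}\Big)^{1/2},h_n\Big\}\Big)\quad a.s.$$

*In particular, $\sup_y|\hat g_n(y|x)-g(y|x)|\to0$ a.s. for each $x\in\Xi_0$. Both statements remain true if* (H: a) *is weakened to $h_n\to0$ and $nh_n^4/\log n\to\infty$.*

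**Corollary 2.2.** *Assume* (A), (B: c,d,e) *and* (H: a). *Then $\sup_{x\in\Xi}|\hat\Theta_n(x)-\Theta(x)|=O(h_n)$ a.s.*

This implies the bound $O(\max\{(\log n/(nh_n^4))^{1/4},h_n^{1/2}\})$ of [8].

**Theorem 2.3.** *Assume* (A), (B) *and* (H). *For $x\in\Xi_0$,*

$$\Big(\frac{nh_n^4\,(f^{(0,2)}(x,\Theta(x)))^2}{V(x)}\Big)^{1/2}\big(\hat\Theta_n(x)-\Theta(x)\big)\xrightarrow{\mathcal D}\mathcal N(0,1),$$

*where*

$$V(x)=\frac{\alpha f(x,\Theta(x))}{G(\Theta(x))}\iint[K(s)\Lambda'(t)]^2\,ds\,dt.$$

**Remark 2.** In the last two results we keep the hypotheses of Theorem 2.1 in force. The lists printed in [8] do not repeat all of them. The list for the corollary, which is deduced there from Theorem 2.1, omits (A: c) and (B: c). The list for Theorem 2.3 also omits (A: a). Remark 3 shows that Theorem 2.3 is false under its printed list alone.

## 3. Proofs

Put $\varepsilon_n=(\log n/n)^{1/2}$ and $U_i=\alpha/G(Y_i)$. We drop the index for a generic observation, and $C$ denotes a constant that may change. By (1),

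$$\mathbf E[U\psi(X,Y)]=\int\psi\,d\mathbf F,\qquad \mathbf E[U^2\psi(X,Y)]=\alpha\int\frac{\psi(x,y)}{G(y)}\,\mathbf F(dx,dy).\tag{5}$$

Thus $\mathbf EU=1$, and (2) says that $\mathbf EU^2<\infty$. We use Bernstein's inequality in the following form. If $Z$ is a sum of independent variables, each within $b$ of its mean, and $\operatorname{Var}Z\le v$, then

$$\mathbf P(|Z-\mathbf EZ|\ge t)\le2\exp\{-t^2/(2v+bt)\}.\tag{6}$$

### 3.1. The weights

We first rule out the empty inner risk sets of Keiding and Gill [4]. This also follows from the consistency of $\alpha_n$ [3], but a direct proof is short.

**Lemma 3.1.** *Almost surely, for $n$ large, $G_n(Y_i)>0$ for all $i\le n$.*

**Proof.** Fix $c$ with $0<F(c)<1$, so that $G(c)>0$. Let $I_i=[T_i,Y_i]$, and call $j$ a *link* for $i$ if $I_j$ contains $c$ and meets $I_i$. Given $I_i=[t,y]$, the indices $j\ne i$ are links independently, each with probability

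$$p(t,y)=\alpha^{-1}G(y\wedge c)(1-F(t\vee c)),$$

and $p(T,Y)>0$ a.s. The expected number of indices $i$ with no link $j<i$ is

$$\sum_{i\ge1}\mathbf E(1-p(T,Y))^{i-1}=\iint_{t\le y}\frac{dG(t)\,dF(y)}{G(y\wedge c)(1-F(t\vee c))}\le\frac1{1-F(c)}+\frac1{G(c)}+1.$$

The three terms come from the regions $y\le c$, $t\ge c$ and $t<c<y$. So a.s. there are finitely many such $i$, and each of them has a later link. For $n$ large, $I_1\cup\dots\cup I_n$ is therefore an interval. Every $T_j$ except the smallest then lies in a second interval, so $nR_n(T_j)\ge2$. Hence no factor of $G_n(Y_i)$ vanishes. ∎

Taking $y=Y_i$ in (3), we see that a.s., for $n$ large, the weights $\alpha_n/(nG_n(Y_i))$ in (4) equal

$$\hat w_i:=\frac{1-F_n(Y_i^-)}{nR_n(Y_i)}.$$

We use these weights from now on, and compare them with $w_i:=U_i/\sum_{j\le n}U_j$.

**Lemma 3.2.** *The distance $\Delta_n=\sum_{i\le n}|\hat w_i-w_i|$ is $O(\varepsilon_n)$ a.s., and it is $O_{\mathbf P}(n^{-1/2})$.*

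**Proof.** *The identity.* Relabel the sample so that $Y_1<\dots<Y_n$. Put

$$r_i=nR_n(Y_i)=\sum_{j\ge i}\mathbf 1_{(T_j\le Y_i)},\qquad S_i=\sum_{j\ge i}w_j.$$

Given $\mathcal Y=(Y_1,\dots,Y_n)$, the indicators in $r_i$ are independent, with means $G(Y_i)/G(Y_j)=w_j/w_i$ by (1). Hence

$$m_i:=\mathbf E[r_i\mid\mathcal Y]=S_i/w_i.\tag{7}$$

In other words, $w_i=S_i/m_i$ and $S_{i+1}=S_i(1-1/m_i)$, with $S_1=1$. Therefore

$$w_i=\frac1{m_i}\prod_{j<i}\Big(1-\frac1{m_j}\Big),\qquad\text{while}\qquad\hat w_i=\frac1{r_i}\prod_{j<i}\Big(1-\frac1{r_j}\Big).\tag{8}$$

Note that $m_i,r_i\ge1$ and $m_n=r_n=1$.

*The coupling.* Fix the data and draw independent uniform variables $\xi_1,\dots,\xi_n$ on $[0,1]$. Let $\tau$ be the first $i$ with $\xi_i\le1/m_i$, and $\hat\tau$ the first $i$ with $\xi_i\le1/r_i$. By (8), their laws are $(w_i)$ and $(\hat w_i)$. If $\tau\ne\hat\tau$, then for some $i$ we have $\tau\ge i$ and $\xi_i$ lies between $1/m_i$ and $1/r_i$. These two events are independent, so

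$$\Delta_n\le2\Pr(\tau\ne\hat\tau)\le2\sum_iS_i\Big|\frac1{r_i}-\frac1{m_i}\Big|=2\sum_iw_ie_i,\qquad e_i:=\Big|\frac{m_i}{r_i}-1\Big|.\tag{9}$$

*The bound.* By (6), for $0<\delta\le1$,

$$\mathbf P(|r_i-m_i|\ge\delta m_i\mid\mathcal Y)\le2e^{-\delta^2m_i/3}.\tag{10}$$

When $m_i\ge36\log n$, take $\delta=3(\log n/m_i)^{1/2}\le1/2$. The bound is then $2n^{-3}$, and $|r_i-m_i|<\delta m_i$ implies $e_i\le2\delta$. For the other indices, use $e_i\le m_i\le(36\log n)^2m_i^{-3/4}$. By Borel–Cantelli, a.s. for $n$ large and all $i\le n$,

$$e_i\le6(\log n)^{1/2}m_i^{-1/2}+(36\log n)^2m_i^{-3/4}.\tag{11}$$

It remains to sum. Let $q_n=\sum_iw_i^2$. By the strong law, $nq_n\to\mathbf EU^2$ a.s. For $0<\beta<1$, the sequence $w_i^\beta$ is nonincreasing and $S_i^{-\beta}$ is increasing, so they are negatively correlated under the law $(w_i)$ (Chebyshev's sum inequality). With (7) and Jensen's inequality, this gives

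$$\sum_iw_im_i^{-\beta}\le\Big(\sum_iw_i\,w_i^{\beta}\Big)\Big(\sum_iw_iS_i^{-\beta}\Big)\le q_n^\beta\int_0^1s^{-\beta}ds=\frac{q_n^\beta}{1-\beta}.\tag{12}$$

Now (9), (11) and (12) yield $\Delta_n=O(\varepsilon_n+n^{-3/4}\log^2n)=O(\varepsilon_n)$ a.s.

For the second claim, which is needed only in Theorem 2.3, use $e_i\le2|r_i-m_i|/m_i+m_i\mathbf 1_{(r_i<m_i/2)}$. Since $\operatorname{Var}(r_i\mid\mathcal Y)\le m_i$, (10) gives

$$\mathbf E[e_i\mid\mathcal Y]\le2m_i^{-1/2}+2m_ie^{-m_i/12}\le Cm_i^{-1/2}.$$

By (9) and (12), $\mathbf E[\Delta_nq_n^{-1/2}]\le C$. ∎

**Lemma 3.3.** *Let $\hat{\mathbf F}_n(x,y)=\sum_i\hat w_i\mathbf 1_{(X_i\le x,Y_i\le y)}$. Then $D_n:=\sup_{[-\infty,\infty]^2}|\hat{\mathbf F}_n-\mathbf F|=O(\varepsilon_n)$ a.s.*

**Proof.** Let $H_n(x,y)=n^{-1}\sum_iU_i\mathbf 1_{(X_i\le x,Y_i\le y)}$, whose mean is $\mathbf F(x,y)$. Since $\sum_i|w_i-U_i/n|=|H_n(\infty,\infty)-1|$, we have

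$$D_n\le\Delta_n+2\sup|H_n-\mathbf F|.$$

Define $H_n'$ like $H_n$, with $U_i\wedge\varepsilon_n^{-1}$ in place of $U_i$. We have $0\le U-U\wedge\varepsilon_n^{-1}\le\varepsilon_nU^2$. By the strong law, $H_n-H_n'$ and its mean are thus $O(\varepsilon_n)$ uniformly, a.s. At each point, (6) gives

$$\mathbf P(|H_n'-\mathbf EH_n'|\ge A\varepsilon_n)\le2\exp\Big(-\frac{A^2\log n}{2\mathbf EU^2+A}\Big)\le2n^{-4}$$

for a large constant $A$. Apply this at the $(n+1)^2$ points whose coordinates are $k/n$-quantiles of the two marginals of $\mathbf F$, with $\pm\infty$ as extreme quantiles. By Borel–Cantelli, $H_n-\mathbf F=O(\varepsilon_n)$ uniformly on this grid, a.s. Both functions are nondecreasing in each variable, and $\mathbf F$ varies by at most $2/n$ on a cell. The bound therefore holds everywhere. ∎

### 3.2. Proof of Theorem 2.1

A function of bounded variation has limits at $\pm\infty$. These limits are zero for $K$ and $\Lambda$, which are integrable, and for $\Lambda'$ and $\Lambda''$, which are derivatives of bounded functions. Hence

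$$K\Big(\frac{x-u}h\Big)=\int\mathbf 1_{(u\le x-hs)}\,dK(s),$$

and likewise for $\Lambda,\Lambda',\Lambda''$. Put $f_h(x,y)=\iint K(s)\Lambda(t)f(x-hs,y-ht)\,ds\,dt$. For $j=0,1,2$, Fubini's theorem gives

$$(\hat f_n^{(0,j)}-f_h^{(0,j)})(x,y)=h^{-2-j}\iint(\hat{\mathbf F}_n-\mathbf F)(x-hs,y-ht)\,dK(s)\,d\Lambda^{(j)}(t).$$

Moreover $|f_h^{(0,j)}-f^{(0,j)}|\le Ch$, because $f^{(0,j)}$ is Lipschitz and the kernels have a first absolute moment. The same argument applies to $\hat\ell_n$, with $(\hat{\mathbf F}_n-\mathbf F)(\cdot,\infty)$. We obtain

$$\sup_{\mathbb R^2}|\hat f_n^{(0,j)}-f^{(0,j)}|\le C\Big(\frac{D_n}{h^{2+j}}+h\Big),\qquad\sup_{\mathbb R}|\hat\ell_n-\ell|\le C\Big(\frac{D_n}h+h\Big).\tag{13}$$

By Lemma 3.3, a.s. $\hat\ell_n\ge\gamma_0/2$ on $\Xi$ for $n$ large. Also $g\le\sup f/\gamma_0$ on $\Xi\times\mathbb R$. Hence

$$\hat g_n-g=\frac{(\hat f_n-f)-g\,(\hat\ell_n-\ell)}{\hat\ell_n}=O\Big(\frac{\varepsilon_n}{h^2}+h\Big)$$

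uniformly on $\Xi\times\mathbb R$, a.s. This is the stated rate. For the pointwise statement, take $\Xi=\{x\}$. ∎

### 3.3. Proof of Corollary 2.2

By (H: a), $\varepsilon_n=o(h^4)$. We work on the almost sure event where the first bound in (13) is $O(h)$ for $j=0,1$ and $o(1)$ for $j=2$. For $n$ large and $x\in\Xi$, the continuous function $\hat f_n(x,\cdot)$ vanishes at infinity and has integral $\hat\ell_n(x)>0$. So $\hat\Theta_n(x)$ exists and maximizes this function.

Suppose that $|\hat\Theta_n(x_n)-\Theta(x_n)|/h_n\to\infty$ along a subsequence, with $x_n\in\Xi$. We may assume that $x_n\to x\in\Xi$. Both $\hat f_n(x_n,\cdot)$ and $f(x_n,\cdot)$ then converge uniformly to $f(x,\cdot)$. This limit has a unique maximizer, and it vanishes at infinity because it is Lipschitz and integrable. Hence $\hat\Theta_n(x_n)$ and $\Theta(x_n)$ both tend to $\Theta(x)$.

Since $\hat f_n^{(0,1)}(x_n,\hat\Theta_n(x_n))=0$, the mean value theorem gives

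$$\hat\Theta_n(x_n)-\Theta(x_n)=-\frac{\hat f_n^{(0,1)}(x_n,\Theta(x_n))}{\hat f_n^{(0,2)}(x_n,\zeta_n)},\qquad\zeta_n\to\Theta(x).\tag{14}$$

The denominator tends to $f^{(0,2)}(x,\Theta(x))\ne0$. The numerator is $O(h)$, because $f^{(0,1)}(x_n,\Theta(x_n))=0$. This is a contradiction. ∎

### 3.4. Proof of Theorem 2.3

Put $\theta=\Theta(x)$ and $\phi_i=h^{-1}K((x-X_i)/h)\,\Lambda'((\theta-Y_i)/h)$. The derivation of (14) applies with $x_n=x$. It therefore suffices to show that

$$(nh^4)^{1/2}\hat f_n^{(0,1)}(x,\theta)=\sqrt n\sum_i\hat w_i\phi_i\xrightarrow{\mathcal D}\mathcal N(0,V(x)).$$

*Localization.* Since $f$ is continuous and $f(x,\theta)>0$, there is an interval $J=[\theta-\delta,\theta+\delta]$ on which $0<F<1$. On $J$ we have $G\ge G(\theta-\delta)>0$.

We claim that $s\Lambda'(s)\to0$ as $|s|\to\infty$. Let $M=\sup|\Lambda''|$ and $a=|\Lambda'(s)|$. Consider the interval of length $a/(2M)$ that starts at $s$ and points away from $0$. There $\Lambda'$ keeps its sign and $|\Lambda'|\ge a/2$, so the integral of $|\Lambda|$ over it is at least $a^3/(32M^2)$. By (B: c),

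$$|s\Lambda'(s)|^3\le32M^2\int_{|u|\ge|s|}|u|^3|\Lambda(u)|\,du\to0.$$

Consequently there are constants $\eta_n\to0$ such that $|\phi_i|\le\eta_n$ whenever $Y_i\notin J$.

*Replacing the weights.* Use the notation of Lemma 3.2, and put $\hat S_i=\sum_{j\ge i}\hat w_j=r_i\hat w_i$. For $Y_i\in J$, the strong law shows that a.s. $S_i$ stays bounded away from zero and $w_i=O(1/n)$, uniformly in $i$. So $1/m_i=O(1/n)$. By (11) and the inequality $|\hat S_i-S_i|\le\Delta_n$,

$$\frac{\hat w_i}{w_i}=\frac{\hat S_i}{S_i}\cdot\frac{m_i}{r_i}=1+O(\varepsilon_n)\quad\text{uniformly for }Y_i\in J,\ \text{a.s.}$$

The functions $K$ and $\Lambda'$ are integrable, the latter because $\Lambda$ has bounded variation. So (5) gives $\mathbf E[U|\phi|]=O(h)$, and $\sum_iw_i|\phi_i|=O_{\mathbf P}(h)$. By Lemma 3.2 and (H: b),

$$\sqrt n\,\Big|\sum_i(\hat w_i-w_i)\phi_i\Big|\le O_{\mathbf P}(h\sqrt{\log n})+\eta_n\sqrt n\,\Delta_n=o_{\mathbf P}(1).$$

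Since $n^{-1}\sum_iU_i\to1$ a.s., it remains to treat $n^{-1/2}\sum_iU_i\phi_i$, whose terms are iid in the original labelling.

*The iid sum.* By (5), its mean is $\sqrt n\,h^2f_h^{(0,1)}(x,\theta)$. Expand $f^{(0,1)}$ to second order at $(x,\theta)$, where it vanishes. By (A: a) and (B: b,c), $f_h^{(0,1)}(x,\theta)=O(h^3)$. The mean is thus $O(\sqrt{nh^{10}})$, which tends to zero by (H: b).

After centering, the terms $U_i\phi_i\mathbf 1_{(Y_i\notin J)}$ form a sum of variance at most $\eta_n^2\mathbf EU^2\to0$. The variables $Z_i=U_i\phi_i\mathbf 1_{(Y_i\in J)}$ satisfy $|Z_i|\le C/h=o(\sqrt n)$ and $\mathbf EZ_i=O(h)$. By (5) and dominated convergence,

$$\mathbf EZ_i^2=\alpha\iint_{|t|\le\delta/h}[K(s)\Lambda'(t)]^2\,\frac{f(x-hs,\theta-ht)}{G(\theta-ht)}\,ds\,dt\to V(x)>0.$$

Lindeberg's theorem completes the proof. ∎

**Remark 3.** Assumption (A: a) cannot simply be deleted from Theorem 2.3. Take $f(x,y)=\ell(x)p(y)$, with $\ell$ Gaussian. Let $p$ be a compactly supported $C^2$ density with unique mode $0$ and $p'(y)=-y+|y|^{3/2}$ near $0$. Take smooth compactly supported kernels satisfying (B), with $\kappa=\int|t|^{3/2}\Lambda(t)\,dt\ne0$.

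Then (A: b,c) hold and $f^{(0,2)}$ is uniformly continuous. The proof above applies, except for the computation of the mean. Now $f_h^{(0,1)}(x,0)\sim\kappa\,\ell(x)h^{3/2}$, so the mean has order $(nh^7)^{1/2}$, which diverges by (H: a). Hence $(nh^4)^{1/2}|\hat\Theta_n(x)-\Theta(x)|\to\infty$ in probability.
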